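\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rm}{\mathbb{R}}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\supp}{supp}

\title{\LARGE \bf Separable and Low-Rank Continuous Games\\ by Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we give short elementary proofs of the two structure theorems of Stein, Ozdaglar, and Parrilo for games with finitely many players, compact metric strategy spaces, and continuous payoffs. The first says that any equilibrium of a separable game of rank $\rho$ can be replaced by one with the same payoffs in which player $i$ uses at most $\rho_i+1$ pure strategies. The second says that separability is equivalent to finite rank, and also to a reduction property of countably supported strategies. We obtain the first by eliminating one linear constraint at a time, and the second by adding a greedy choice of interpolation points. The proofs are self-contained. They need no topology on spaces of measures, no separation theorem, and no induction over smaller games.
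\end{abstract}

\section{Introduction}

An equilibrium of a game with infinitely many pure strategies need not have a finite description. Separable games, whose payoffs are finite sums of products of one-variable functions, are better behaved. Their zero-sum theory goes back to Dresher, Karlin, and Shapley \cite{dks,karlin}. Stein, Ozdaglar, and Parrilo \cite{sop} treated the general case and attached a rank $\rho=(\rho_1,\ldots,\rho_n)$ to every continuous game. Their main result bounds the supports needed in an equilibrium of a separable game by $\rho_i+1$ \cite[Theorem 3.3]{sop}. Its companion characterizes separable games, in particular as the games of finite rank \cite[Theorem 3.7]{sop}.

In this paper we reprove both theorems in full, as Theorems \ref{thm:support} and \ref{thm:char}. We work with a space $F_i$ of functions on player $i$'s strategy set, spanned by the constants and the sections of the other players' payoffs. Its dimension is $\rho_i+1$. Beyond linear algebra and basic properties of integrals, we use only the extreme and intermediate value theorems and, in one remark, sequential compactness.

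Our first simplification concerns the support bound. The proof in \cite{sop} starts from the weak* density of the finitely supported measures and the compactness of convex hulls, and it applies Carath\'eodory's theorem in two different spaces. The characterization then needs a further fact about countable convex combinations, which is stated there without proof. We replace all of this by one reduction, valid on any set of full measure. Its key step is to pair each point where a constraint function is positive with each point where it is not. This removes the constraint and preserves the others. Applied to the sets of best responses, the reduction produces the new equilibrium directly.

Our second simplification concerns the characterization. In \cite{sop} it takes four implications. One rests on a separate factorization theorem and an induction over games with fewer players, and another on a closure argument in a quotient topological vector space. We prove a cycle of three implications, two of which are immediate from the preceding material. For the third we choose points greedily. If the process runs forever, it yields an explicit mixed strategy that cannot be reduced to finitely many of its atoms. If it stops for every player, it yields an explicit sum-of-products formula for the payoffs.

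This work draws on several earlier sources. The game-theoretic idea is that a player may move among best responses as long as the opponents' payoffs are unaffected. It is due to Lipton, Markakis, and Mehta \cite{lmm} for bimatrix games and to \cite{sop} in general. The generators of $F_i$ appear in the proof of \cite[Theorem 3.4]{sop}, and our treatment of connected strategy spaces also follows \cite{sop}. Mazur \cite{mazur} later treated polynomial Blotto games by convex hulls and Carath\'eodory's theorem. We know of no later proof of the two general theorems.

The reduction itself (Theorem \ref{thm:reduce}) is a case of Richter's theorem \cite{richter}; see \cite{ds} for its history. The usual short proofs combine supporting hyperplanes with Carath\'eodory's theorem \cite{bt,ds}. Related results have been proved by extreme points \cite{cf} and by randomized least squares \cite{bnt}. Our pairing step is Fourier--Motzkin elimination \cite{schrijver} with integrals in place of sums. For a single function it is the decomposition of a centered distribution into two-point distributions used in Skorokhod embedding \cite{kallenberg}. We have not seen it iterated to prove Richter's theorem, though so simple an argument may well be known. The final pruning step is the classical proof of Carath\'eodory's theorem.

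Our greedy rule is the pivoting rule of the empirical interpolation method \cite{bmnp}, and the weights we place on its points are a standard gliding hump. Recovering a sum of products from finitely many sections is also an old idea; see Neuman \cite{neuman} for two variables. The contribution here is the short route that these devices give to the theorems of \cite{sop}.

The paper has three further sections. Section \ref{sec:basic} gives the definitions and proves the reduction. Section \ref{sec:rank} identifies the rank and proves the two theorems. We end with brief conclusions.

\section{Basic Theory of Separable Games}
\label{sec:basic}

We keep the notation of \cite{sop}. Subscripts name players, and $-i$ stands for all players except $i$. Superscripts on letters are indices, except in Example \ref{ex:poly} and in the symbol $\Rm^r$.

\begin{definition}
A \textbf{continuous game} has players $1,\ldots,n$, nonempty compact metric spaces $C_i$ of pure strategies, and continuous payoffs $u_i:C_1\times\cdots\times C_n\to\Rm$. It is \textbf{separable} if every $u_i$ is a finite sum of products $f_1(s_1)\cdots f_n(s_n)$ of continuous functions.
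\end{definition}

Write $V_i$ for the finite signed Borel measures on $C_i$ and $\Delta_i\subset V_i$ for the probability measures, or \textbf{mixed strategies}. A pure strategy is identified with its point mass, and payoffs are extended by integration against product measures. A profile $\sigma$ of mixed strategies is a (Nash) \textbf{equilibrium} if $u_i(s_i,\sigma_{-i})\leq u_i(\sigma)$ for all $i$ and all $s_i\in C_i$.

A mixed strategy is \textbf{countably supported} if it is concentrated on a countable set, and then $\supp$ denotes its set of atoms. Remark \ref{rem:closed} shows that closed supports may be used instead.

\begin{definition}
Let $Y_i$ be the space of $\nu\in V_i$ such that $u_j(\nu,s_{-i})=0$ for all $j\neq i$ and all $s_{-i}$. Let $X_i$ be the subspace on which this also holds for $j=i$. Two measures are \textbf{almost payoff equivalent} if their difference lies in $Y_i$, and \textbf{payoff equivalent} if it lies in $X_i$.
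\end{definition}

We will test these relations against the following spaces of continuous functions on $C_i$:
\begin{align*}
F_i&=\linspan\bigl(\{1\}\cup\{u_j(\cdot,s_{-i}) : j\neq i,\ s_{-i}\in C_{-i}\}\bigr),\\
G_i&=\linspan\bigl(\{1\}\cup\{u_j(\cdot,s_{-i}) : 1\leq j\leq n,\ s_{-i}\in C_{-i}\}\bigr).
\end{align*}
Two mixed strategies are almost payoff equivalent exactly when they give the same integral to every function in $F_i$. Payoff equivalence is described by $G_i$ in the same way.

The next theorem is the only tool we need for shrinking supports.

\begin{theorem}[Richter \cite{richter}]
\label{thm:reduce}
Let $\sigma$ be a probability measure, let $B$ be a measurable set with $\sigma(B)=1$, and let $F$ be a space of bounded measurable functions that contains the constants and has finite dimension $r+1$. Then some probability measure $\tau$ on at most $r+1$ points of $B$ satisfies $\int f\,d\tau=\int f\,d\sigma$ for all $f\in F$.
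\end{theorem}

\begin{proof}
We first prove the following claim by induction on $r$. \emph{If $\mu$ is a nonzero finite positive measure on any measurable space $\Omega$, and $\phi:\Omega\to\Rm^r$ is bounded and measurable with $\int\phi\,d\mu=0$, then}
\begin{equation}
\label{eq:relation}
\sum_{k=1}^m\lambda^k\phi(x^k)=0\qquad\text{for some $m\geq1$, $x^k\in\Omega$, and $\lambda^k>0$.}
\end{equation}
For $r=0$ any point will do. For $r\geq1$ let $g$ be the last coordinate of $\phi$. If $g=0$ almost everywhere, restrict to $\{g=0\}$ and drop that coordinate. Otherwise put $P=\{g>0\}$ and $N=\{g\leq0\}$. Then $c=\int_Pg\,d\mu=-\int_Ng\,d\mu$ is positive, so $P$ and $N$ both have positive measure. On $P\times N$ define
\[
\psi(x,y)=g(x)\phi(y)-g(y)\phi(x).
\]
The last coordinate of $\psi$ is identically zero, and
\[
\int_{P\times N}\psi\,d(\mu\times\mu)=c\int_N\phi\,d\mu+c\int_P\phi\,d\mu=0.
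\]
By induction, a positive combination of values of $\psi$ vanishes. Since $g(x)>0$ and $-g(y)\geq0$, expanding it and discarding zero coefficients gives \eqref{eq:relation}.

Now choose a basis of $F$ consisting of $1$ and $r$ functions of $\sigma$-mean zero, and let $\phi$ list those $r$ functions. Apply the claim to $\sigma$ on $B$, and take a relation \eqref{eq:relation} with $m$ minimal and $\sum_k\lambda^k=1$. If $m>r+1$, the $r+1$ equations $\sum_k\alpha^k\phi(x^k)=0$ and $\sum_k\alpha^k=0$ have a solution $\alpha\neq0$, and some $\alpha^k$ is positive. Replacing $\lambda$ by $\lambda-t\alpha$, with $t=\min\{\lambda^k/\alpha^k:\alpha^k>0\}$, gives a shorter relation. Hence $m\leq r+1$, and we let $\tau$ put mass $\lambda^k$ at $x^k$.
\end{proof}

\section{The Rank of a Continuous Game}
\label{sec:rank}

In this section we first express the rank through $F_i$. We then prove the support bound and the characterization.

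\subsection{Bound on the Support of Equilibrium Strategies}

Write $\Delta_i/Y_i$ for the image of $\Delta_i$ in $V_i/Y_i$, and likewise for $X_i$. The dimension of a set is that of its affine hull.

\begin{definition}
The \textbf{rank} of a continuous game is $\rho=(\rho_1,\ldots,\rho_n)$, where $\rho_i=\dim\Delta_i/Y_i$. It is \textbf{finite} if every $\rho_i$ is.
\end{definition}

The following lemma is the equality of row rank and column rank.

\begin{lemma}
\label{lem:rank}
In any continuous game, $\dim F_i=\rho_i+1$ and $\dim G_i=\dim\Delta_i/X_i+1$, with the value $\infty$ allowed. In particular, separable games have finite rank.
\end{lemma}

\begin{proof}
Let $Z$ be the span of the differences of mixed strategies of player $i$, so that $\rho_i=\dim Z/(Z\cap Y_i)$. Pair $Z$ with $F_i$ by integration. An element of $Z$ has total mass zero, so it annihilates $F_i$ exactly when it lies in $Y_i$. A function is annihilated by $Z$ exactly when it is constant, as differences of point masses show. Thus each of $Z/(Z\cap Y_i)$ and $F_i/\Rm 1$ embeds in the dual of the other. They are therefore both infinite dimensional or of the same finite dimension. The same argument applies to $X_i$ and $G_i$.

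In a separable game, $F_i$ lies in the span of $1$ and the finitely many factors $f_i$ that occur in the payoffs.
\end{proof}

\begin{example}
\label{ex:poly}
The running example of \cite{sop} has $C_1=C_2=[-1,1]$ and
\[
u_1=2xy+3y^3-2x^3-x-3x^2y^2,\qquad u_2=2x^2y^2-4y^3-x^2+4y+x^2y.
\]
The sections of $u_2$ give $F_1=\linspan\{1,x^2\}$, and those of $u_1$ give $F_2=\linspan\{1,y,y^2,y^3\}$. So $\rho=(1,3)$.
\end{example}

\begin{theorem}[{\cite[Theorem 3.3]{sop}}]
\label{thm:support}
Let $\sigma$ be an equilibrium of a separable game of rank $\rho$. There is an equilibrium $\tau$ such that, for every $i$, we have $u_i(\tau)=u_i(\sigma)$ and $\tau_i$ uses at most $\rho_i+1$ pure strategies.

Moreover, $\tau$ can be chosen so that $\tau_i$ is pure for every $i$ such that $C_i$ is connected and $\dim\Delta_i/X_i=1$.
\end{theorem}

\begin{proof}
The continuous function $u_i(\cdot,\sigma_{-i})$ is at most $u_i(\sigma)$ and has $\sigma_i$-mean $u_i(\sigma)$. Hence the set of best responses
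\[
B_i=\{s_i\in C_i: u_i(s_i,\sigma_{-i})=u_i(\sigma)\}
\]
has $\sigma_i(B_i)=1$. By Lemma \ref{lem:rank} and Theorem \ref{thm:reduce}, there is a mixed strategy $\tau_i$ on at most $\rho_i+1$ points of $B_i$ that is almost payoff equivalent to $\sigma_i$.

If $C_i$ is connected and $\dim\Delta_i/X_i=1$, we choose $\tau_i$ differently. Here $G_i=\linspan\{1,g\}$ for some $g$, and the intermediate value theorem gives a point $x$ with $g(x)=\int g\,d\sigma_i$. This point is payoff equivalent to $\sigma_i$, so it lies in $B_i$, and we take $\tau_i=x$.

Fix a player $j$ and replace $\sigma_i$ by $\tau_i$ for each $i\neq j$ in turn. By Fubini's theorem and almost payoff equivalence, no replacement changes player $j$'s payoff from any pure strategy. Thus
\[
u_j(s_j,\tau_{-j})=u_j(s_j,\sigma_{-j})\leq u_j(\sigma)\qquad\text{for all }s_j\in C_j,
\]
with equality on $B_j$. Since $\tau_j(B_j)=1$, we get $u_j(\tau)=u_j(\sigma)$, and $\tau$ is an equilibrium.
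\end{proof}

The next example shows that the bound is sharp. It also shows that Theorem \ref{thm:support} contains the reduction for continuous functions on a compact metric space, so no proof can be easier than that case of Theorem \ref{thm:reduce}.

\begin{example}
Let $\phi:C_1\to\Rm^r$ be continuous with mean zero under $\sigma_1$. Take the Euclidean unit ball of $\Rm^r$ as $C_2$, and put $u_1=0$ and $u_2(s)=\langle\phi(s_1),s_2\rangle$. Then $\rho_1\leq r$, and $\sigma_1$ together with the pure strategy $s_2=0$ is an equilibrium with zero payoffs. In any equilibrium $\tau$ the second player earns $\|\int\phi\,d\tau_1\|$, so preserving the payoffs means preserving the mean of $\phi$. If $\phi(C_1)$ is the vertex set of a simplex with the origin in its interior, then $\rho_1=r$ and $r+1$ pure strategies are needed.
\end{example}

\subsection{Characterizations of separable games}

\begin{theorem}[{\cite[Theorem 3.7]{sop}}]
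\label{thm:char}
The following conditions on a continuous game are equivalent.
\begin{enumerate}
\item It is separable.
\item Its rank is finite.
\item For every $i$, each countably supported $\sigma_i\in\Delta_i$ is almost payoff equivalent to some finitely supported $\tau_i\in\Delta_i$ with $\supp\tau_i\subseteq\supp\sigma_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
($1\Rightarrow2$) This is part of Lemma \ref{lem:rank}.

($2\Rightarrow3$) By Lemma \ref{lem:rank}, we may apply Theorem \ref{thm:reduce} with $F=F_i$ and $B=\supp\sigma_i$.

($3\Rightarrow1$) Fix $i$ and choose points $x^1,x^2,\ldots$ of $C_i$ as follows. As long as some nonzero $f\in F_i$ vanishes at $x^1,\ldots,x^{k-1}$, let $x^k$ maximize $|f|$ and put $f^k=f/f(x^k)$. Then
\begin{equation}
\label{eq:pivot}
|f^k|\leq1,\qquad f^k(x^k)=1,\qquad f^k(x^l)=0\quad\text{for }l<k.
\end{equation}
In particular the points are distinct. Suppose the process never stops, and let $\sigma_i$ put mass $2\cdot3^{-k}$ at $x^k$. For every $k$,
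\[
\int f^k\,d\sigma_i\geq2\cdot3^{-k}-\sum_{l>k}2\cdot3^{-l}=3^{-k}>0.
\]
But a strategy on finitely many of the points $x^l$ integrates $f^k$ to zero for all large $k$. This contradicts condition 3.

So the process stops, with points $x_i^1,\ldots,x_i^{d_i}$. The map $f\mapsto(f(x_i^1),\ldots,f(x_i^{d_i}))$ from $F_i$ to $\Rm^{d_i}$ is injective because the process has stopped, and surjective by the triangular pattern \eqref{eq:pivot}. If $\ell_i^k\in F_i$ is the preimage of the $k$th unit vector, then
\[
f=\sum_{k=1}^{d_i}f(x_i^k)\,\ell_i^k\qquad\text{for all }f\in F_i.
\]
For each $i\neq1$, every section $u_1(\cdot,s_{-i})$ belongs to $F_i$. Expanding in the variables $s_2,\ldots,s_n$ therefore gives
\[
u_1(s)=\sum_{k_2=1}^{d_2}\cdots\sum_{k_n=1}^{d_n}
u_1\bigl(s_1,x_2^{k_2},\ldots,x_n^{k_n}\bigr)\,\ell_2^{k_2}(s_2)\cdots\ell_n^{k_n}(s_n).
\]
Each factor is a continuous function of one player's strategy. The other payoffs are expanded in the same way, so the game is separable.
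\end{proof}

\begin{remark}
\label{rem:closed}
The argument in \cite{sop} treats the support in condition 3 as the set of atoms, as we have done. The theorem also holds if closed supports are meant. The implication $2\Rightarrow3$ is unaffected, since atoms lie in the closed support.

For $3\Rightarrow1$, suppose again that the process never stops. Pass to a subsequence with $x^k\to x^\infty$, which preserves \eqref{eq:pivot}, and put $c^k=f^k(x^\infty)$. Choose weights $p^k>0$ with $p^{k+1}\leq p^k/3$, and with $p^k\leq|c^k|/k$ whenever $c^k\neq0$. Let $\sigma_i$ put mass $p^k/S$ at $x^k$, where $S=\sum_kp^k$. Its closed support is the countable set $\{x^1,x^2,\ldots\}\cup\{x^\infty\}$, and $0<\int f^k\,d\sigma_i\leq 3p^k/(2S)$. A finitely supported $\tau_i$ on this set, with mass $q$ at $x^\infty$, has $\int f^k\,d\tau_i=qc^k$ for all large $k$. Almost payoff equivalence would force $c^k\neq0$ and $0<q\leq3/(2Sk)$ for all large $k$, which is impossible.
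\end{remark}

\section{Conclusions}

Both structure theorems of \cite{sop} follow from elimination in the space $F_i$. Eliminating constraints reduces a mixed strategy to $\dim F_i$ best responses. Eliminating with largest pivots gives either an interpolation formula for $F_i$ or a mixed strategy that cannot be reduced to finitely many of its atoms.

We have not revisited the matrix formulas for the rank or the algorithms in \cite{sop}. Their two-player approximation algorithm relies on two properties of the rank: the support bound, and the fact that restricting the strategy sets does not increase the rank. The latter also follows from Lemma \ref{lem:rank}, since the space $F_i$ of a restricted game consists of restrictions of functions in the original one.

\end{document}
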